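# Minimax concept learning of parameterized quantum models in polynomial time from unevenly allocated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of learning a quantum model classically is set by the number of training inputs $N_1$ and the number of shots per input $N_s$. For models given by a monotone Lipschitz link applied to a kernel function, Gan, Huang, Gil-Fuster and Rebentrost proved a risk bound of order $N_1^{-1/2}$. We show that the same inputs and the same total number of shots suffice to reach the minimax risk of every such class in polynomial time, up to logarithmic factors and an additive $\mathcal O(1/N_1)$. The link may be unknown and may have flat regions. The learner divides its shots unevenly, on a schedule fixed in advance, and solves convex programs. Its risk is given by one formula in the fat-shattering dimension, and the matching lower bound allows adaptive shot allocation and collective measurements. For $k$ features the risk is $\widetilde{\mathcal O}(k/N_1)$ with a known link and $\widetilde{\mathcal O}(k/N_1+(N_1N_s)^{-2/3})$ with an unknown link, even at an average of one shot per input. The approximation error enters linearly rather than through its square root.

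## I. Introduction

A classical learner sees the expectation values of a quantum model only through noisy measurement outcomes. Such a model is therefore a probabilistic concept [1, 2]. Gan, Huang, Gil-Fuster and Rebentrost [3] took this view of models of the form
$$
\operatorname{tr}(\rho(x)O)=u\big(\langle w^*,\phi(x)\rangle+\xi(x)\big).\tag{1}
$$
Here $u$ is a known non-decreasing $L$-Lipschitz link with values in $[-\Delta,\Delta]$, $\|w^*\|\le B$, $\|\phi(x)\|\le1$, $|\xi|\le M$ and $\mathbb E\xi^2\le\epsilon_1$. Their learner draws $N_1$ inputs, averages $N_s$ shots at each, and runs the Alphatron of Goel and Klivans [4], a kernel version of the GLM-tron [5]. At constant confidence, their main theorem bounds the squared risk by
$$
\mathcal O\left(L\Delta\sqrt{\epsilon_1}+\frac{L\Delta M}{N_1^{1/4}}+\frac{LB\Delta+\Delta^2}{\sqrt{N_1}}+LB\sqrt{\frac{\bar\sigma}{N_1N_s}}\right),\tag{2}
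$$
where $\bar\sigma$ is the average single-shot variance.

Some parts of (2) can be sharpened with existing tools. Smooth stochastic convex optimization [6], applied to the matching loss of $u$, gives a rate of order $N_1^{-1}+(N_1N_s)^{-1/2}$. For an unknown link, the Isotron [5, 7] and its analysis through omniprediction [8] were followed by algorithms using about $\varepsilon^{-2}$ samples [9, 10], which yield the rate $\widetilde{\mathcal O}(N_1^{-1/2})$. None of these rates beats the inverse square root of the total number of shots, even in finite dimension.

Faster efficient rates are known when the slope of the link is bounded below [11], or for the ReLU link under conditions on the input distribution [12]. Results on active single-index regression [13, 14] bound the number of labels but rely on non-convex fits. Recent quantum work studies budget allocation through generalization bounds [15] and single-shot training of linear readouts [16].

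There is a reason for the square root. A link with flat regions can encode a margin halfspace with random classification noise. For that problem, Diakonikolas, Diakonikolas, Kane, Wang and Zarifis [17] proved statistical-query lower bounds indicating that efficient learners need about $\varepsilon^{-2}$ samples, although about $\varepsilon^{-1}$ suffice statistically. A learner with a quantum device, however, decides how often each input is measured. This raises the question: *with $N_1$ inputs and $N_1N_s$ shots in total, what is the smallest achievable risk for a given kernel and link, and can it be reached efficiently?*

We show that the answer, up to logarithms and an additive $\Delta^2/N_1$, is
$$
\mathfrak r(N_1,N_s)=\sup_{0<a\le\Delta}\ \min\left\{a^2,\ \frac{d(a)}{N_1}\Big(a^2+\frac{\sigma^2}{N_s}\Big)\right\}.\tag{3}
$$
Here $d(a)$ is the fat-shattering dimension of the hypothesis class and $\sigma^2$ bounds the single-shot variance. Theorem 1 attains this rate in polynomial time, and Theorem 2 proves it optimal for each class separately. The only change to the data collection of Ref. [3] is that $N_s$ becomes an average: many inputs are measured coarsely and a few precisely. We then derive explicit rates, determine the best division of a fixed budget, and give evidence that the uneven allocation is needed.

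Several ingredients are classical. Repetition removes noise from membership queries [18]. Measuring many items coarsely and a few precisely underlies Levin's work investment strategy [19], multilevel Monte Carlo [20] and precision sampling [21]. Fitting an inverse link together with the weights appears in Ref. [22]. Our contribution is a convex objective that couples the precision levels, and the proof that it is minimax for every kernel and link.

## II. Preliminaries

This section fixes the access model, the hypothesis classes and the notation for inverse links. Throughout, $C$ is an absolute constant that may change between occurrences, and $(z)_+=\max\{z,0\}$.

### A. Quantum models as probabilistic concepts

Inputs are drawn independently from an arbitrary distribution $p$ on $\mathcal X$. The target is $c(x)=\operatorname{tr}(\rho(x)O)\in[-\Delta,\Delta]$. Given the inputs, shots are independent, and a shot at $x$ has mean $c(x)$ and variance at most $\sigma^2$, where $\sigma>0$.

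In the setting of Ref. [3], where outcomes lie in $[-\Delta,\Delta]$, one can always take $\sigma=\Delta$. We do not require bounded outcomes. The explicit risk of a hypothesis is
$$
R_{\rm expl}(h)=\mathbb E_{x\sim p}\big[(h(x)-c(x))^2\big].
$$

### B. Hypothesis classes

Let $\phi$ map $\mathcal X$ into the unit ball of a separable real Hilbert space. The learner accesses it only through the kernel $\langle\phi(x),\phi(x')\rangle$. Let $\mathcal U$ be the set of non-decreasing $L$-Lipschitz maps $\mathbb R\to[-\Delta,\Delta]$. The classes for a known and an unknown link are
$$
\mathcal H_u=\{x\mapsto u(\langle w,\phi(x)\rangle):\|w\|\le B\},\qquad \mathcal H_{\rm all}=\bigcup_{u\in\mathcal U}\mathcal H_u .
$$
We write $\mathcal H$ for either one. We assume that (1) and the variance bound hold for $p$-almost every $x$, with $u\in\mathcal U$, $\|w^*\|\le B$ and $\mathbb E\xi^2\le\epsilon_1$. No bound $M$ on $|\xi|$ is assumed.

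Points $x_1,\dots,x_D$ are *$a$-shattered* with witnesses $\tau_1,\dots,\tau_D$ if, for each $s\in\{\pm1\}^D$, some $h_s\in\mathcal H$ satisfies $s_i(h_s(x_i)-\tau_i)\ge a$ for all $i$. The fat-shattering dimension $d(a)$ is the largest such $D$ [1].

Equation (3) defines $\mathfrak r(N,N_s)$ for all real $N>0$. It is non-increasing in the number of inputs $N$ and in the number of shots $NN_s$. Dividing both by $\lambda\ge1$ multiplies it by at most $\lambda$.

### C. Inverse links

For $u\in\mathcal U$, let $\bar u$ equal $u$ on $[-B,B]$ and continue linearly with slope $L$ outside this interval. Then $\bar u$ is non-decreasing, $L$-Lipschitz and onto $\mathbb R$. It also satisfies
$$
\bar u\le u\ \text{ on }(-\infty,B],\qquad \bar u\ge u\ \text{ on }[-B,\infty).\tag{4}
$$
Define $g_u(y)=\min\{z:\bar u(z)=y\}$. The function $g=g_u$ obeys
$$
g(y')-g(y)\ge (y'-y)/L\qquad\text{for }y'\ge y.\tag{5}
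$$
For $|y|\le3\Delta$ we have $|g_u(y)|\le B':=B+4\Delta/L$.

## III. Learning parameterized quantum models at the minimax rate

### A. Algorithm for concept learning with several precision levels

Set $K=\lceil3\ln(2/\delta)\rceil$ and $n=\lfloor N_1/(2K)\rfloor$. If $n<2$, the learner returns any member of $\mathcal H$. Otherwise put
$$
J=\lceil\log_4n\rceil,\qquad q=\lceil8\ln(40nJ)\rceil,
$$
and, for $j=1,\dots,J$,
$$
a_j=2^{-j}\Delta,\qquad m_j=\Big\lceil\frac{16\sigma^2}{a_j^2}\Big\rceil,\qquad n_j=\min\Big\{n,\Big\lfloor\frac{nN_s}{Jqm_j}\Big\rfloor\Big\}.
$$
Level $j$ measures $n_j$ inputs to precision $a_j$.

Let $\eta=a_J$ and $\Gamma=\eta\mathbb Z\cap[-3\Delta,3\Delta]$. The link is represented by thresholds $t=(t_y)_{y\in\Gamma}$ from a convex set $\mathcal T\subseteq[-B',B']^\Gamma$.

- If the link is known, $\mathcal T$ consists of one vector with $|\bar u(t_y)-y|\le\eta$ for all $y$, found by bisection.
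- If the link is unknown, $\mathcal T$ consists of all vectors with $t_{y+\eta}-t_y\ge\eta/L$ for consecutive grid points.

**Algorithm 1.** The inputs are $N_1,N_s,\delta,\Delta,\sigma,L,B$, the kernel, and $u$ if it is known. Perform steps 1–4 independently $K$ times to obtain $h_1,\dots,h_K$.

1. Draw $x_1,\dots,x_n\sim p$.
2. For each $j$ and each $i\le n_j$, take $q$ groups of $m_j$ shots at $x_i$. Let $\tilde y_{ij}$ be the median of the group means, clipped to $[-\Delta,\Delta]$ and rounded to the nearest multiple of $\eta$.
3. With $z_i=\langle w,\phi(x_i)\rangle$, define
$$
\psi_{ij}(w,t)=L\big(z_i-t_{\tilde y_{ij}+3a_j}\big)_++L\big(t_{\tilde y_{ij}-3a_j}-z_i\big)_+ .
$$
Find $(\hat w,\hat t)$ minimizing the convex function
$$
F(w,t)=\sum_{j:\,n_j\ge1}\frac{a_j}{n_j}\sum_{i\le n_j}\psi_{ij}(w,t)
$$
over $\|w\|\le B$ and $t\in\mathcal T$, to additive accuracy $\eta^2$.
4. If the link is known, let $\hat u=\bar u$. Otherwise let $\hat u$ interpolate the points $(\hat t_y,y)$ linearly and be constant beyond them. The candidate is $\hat u(\langle\hat w,\phi(\cdot)\rangle)$, clipped to $[-\Delta,\Delta]$.
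5. Draw the remaining $N_1-Kn$ inputs without measuring them. In their empirical $L_2$ distance, find the smallest ball around each candidate that contains more than $K/2$ candidates. Return the candidate whose ball is smallest.

**Theorem 1 (Efficient $p$-concept learning at the minimax rate).** *Let $\mathcal H$ be $\mathcal H_u$ or $\mathcal H_{\rm all}$, under the assumptions of Sec. II. Let $N_1,N_s\ge1$ be integers, let $\delta\in(0,1)$, and put $N=N_1/\ln(2/\delta)$. Algorithm 1 uses at most $N_1$ inputs and $N_1N_s$ shots. With probability at least $1-\delta$, it returns $h\in\mathcal H$ with*
$$
R_{\rm expl}(h)\le C\left[L^2\epsilon_1+\ln^5(eN_1)\,\mathfrak r(N,N_s)+\frac{\Delta^2}{N}\right].\tag{6}
$$
*Besides averaging the shots, it uses $\operatorname{poly}(N_1,\log(2+LB/\Delta))$ arithmetic operations and evaluations of the kernel and, if known, the link.*

The proof is in App. A. The algorithm needs neither $\epsilon_1$ nor the function $d(\cdot)$, and it uses no labelled validation set. Compared with (2), the term in $M$ disappears and $L\Delta\sqrt{\epsilon_1}$ becomes $L^2\epsilon_1$.

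When outcomes are bounded by $\Delta$, the logarithms in (6) need never cause a loss relative to (2). Run both algorithms, obtaining $h$ and $h'$, and keep the one with smaller empirical risk on $N_1$ fresh labelled inputs. The difference of their losses has modulus at most $4\Delta^2$, mean $R_{\rm expl}(h)-R_{\rm expl}(h')$, and variance at most $32\Delta^2(R_{\rm expl}(h)+R_{\rm expl}(h'))$. By Bernstein's inequality, with probability $1-\delta$ the selected risk is at most $C$ times the smaller risk plus $C\Delta^2/N$.

### B. A matching lower bound for every class

For the lower bound we allow a stronger learner. It knows $p$ and receives $N_1$ independent inputs. It may adaptively request a total of $N_1N_s$ copies of the states at those inputs, measure them collectively, and output any function.

**Theorem 2 (Optimality for each kernel and link).** *Fix $\mathcal H=\mathcal H_u$ or $\mathcal H_{\rm all}$, and any such learner. Let $R^*$ be the supremum of its expected risk over input distributions and finite-dimensional quantum models with $c\in\mathcal H$, single-shot variance at most $\sigma^2$, and $\|O\|\le\Delta+\sigma$. For every $a$ with $d(a)\ge2$,*
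$$
R^*\ge\frac1{64}\min\left\{a^2,\ \frac{d(a)}{N_1}\Big(a^2+\frac{\sigma^2}{N_s}\Big)\right\}.
$$
*In all cases, $R^*\ge\frac1{64}\big(\mathfrak r(N_1,N_s)-\Delta^2/N_1\big)$.*

The proof is in App. C. Taking $\delta=1/(2N_1)$ in Theorem 1 gives the corresponding upper bound in expectation, with one more logarithm. Up to the stated losses, adaptivity, quantum memory and unlimited computation therefore cannot improve on Algorithm 1.

### C. Asymmetric roles of $N_1$ and $N_s$

The rate becomes explicit once we know how close the features are to a subspace.

**Corollary 1 (Explicit rates).** *Suppose every $\phi(x)$ is within squared distance $\theta$ of a fixed $k$-dimensional subspace. For a known link,*
$$
\mathfrak r(N,N_s)\le C\left[\frac{(k+1)\Delta^2+L^2B^2\theta}{N}+\frac{(k+1)\sigma^2}{NN_s}+LB\sigma\sqrt{\frac{\theta}{NN_s}}\right].
$$
*For an unknown link, the same bound holds after adding $C\big(\Delta\sigma^2/(NN_s)\big)^{2/3}$.*

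The proof is in App. B. The subspace need not be known, and the choice $k=0$, $\theta=1$ is always available. With that choice, $\sigma\le\Delta$ and constant $\delta$, the guarantee of Theorem 1 is at least as strong as (2) up to logarithms, even for an unknown link. This uses $R_{\rm expl}\le4\Delta^2$ and $\min\{v^2,4\Delta^2\}\le2\Delta v$ for $v\ge0$.

Table I lists the main cases. At constant $N_s$, the last three rows improve the exponent $1/2$ of the general efficient guarantees in Refs. [3–6, 9, 10].

| Features | Link | Risk of Algorithm 1 |
|---|---|---|
| Arbitrary | known | $N_1^{-1}+(N_1N_s)^{-1/2}$ |
| Dimension $k$ | known | $k/N_1$ |
| Dimension $k$ | unknown | $k/N_1+(N_1N_s)^{-2/3}$ |
| Fourier weights $\mathcal O(l^{-2\alpha})$, $\alpha>1/2$ (Sec. IV) | known | $N_1^{-1}+(N_1N_s)^{-2\alpha/(2\alpha+1)}$ |

*Table I. Rates up to logarithms, for $\epsilon_1=0$ and fixed $L,B,\Delta,\sigma$. The two finite-dimensional bounds do not depend on $L$ or $B$.*

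The bound (2) suggests that additional shots gain only a constant factor. The minimax risk can behave differently. Suppose the features contain an infinite orthonormal family, $LB=\Delta=\sigma=1$, and $u(z)$ is $Lz$ clipped to $[-1,1]$. Then $d(a)\ge\lfloor a^{-2}\rfloor$. Taking $a=1/2$ and $a=\frac12(N_1N_s)^{-1/4}$ in (3), and using Corollary 1, gives
$$
\mathfrak r(N_1,N_s)=\Theta\big(N_1^{-1}+(N_1N_s)^{-1/2}\big).\tag{7}
$$
Here extra shots give polynomial gains until $N_s$ is of order $N_1$.

### D. Trade-off between $N_1$ and $N_s$

Following Ref. [3], suppose that changing the input costs as much as $\gamma\ge0$ shots. The budget constraint is then $N_1(N_s+\gamma)\le N_{\rm tot}$.

**Corollary 2 (One division of the budget for all classes).** *Let $N_s^*=\max\{1,\lceil\gamma\rceil\}$ and suppose $N_1^*=\lfloor N_{\rm tot}/(N_s^*+\gamma)\rfloor\ge1$. For every class and every feasible $(N_1,N_s)$,*
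$$
\mathfrak r(N_1^*,N_s^*)\le4\,\mathfrak r(N_1,N_s).
$$

*Proof.* We have $N_1^*\ge N_{\rm tot}/(4N_s^*)$. A feasible pair therefore satisfies $N_1\le N_{\rm tot}/(1+\gamma)\le4N_1^*$ and $N_1N_s\le N_{\rm tot}\le4N_1^*N_s^*$. Apply the scaling property from Sec. II B. ∎

Thus one should spend about as much on measuring as on changing inputs. Optimizing (2) instead gives $N_s\propto\gamma^{2/3}$ [3]. For the class in (7) and a large budget, that choice loses a factor of order $\gamma^{1/6}$.

### E. Learning with equal numbers of shots

The next reduction relates equal allocation to the problem studied in Ref. [17].

**Proposition 1.** *Let $\Delta=\sigma=B=1$, $L=1/\nu$, $\xi=0$, and $\phi(x)=x$ on the unit sphere of $\mathbb R^k$. Suppose a learner that receives exactly $N_s$ shots at each of $N_1$ inputs attains risk at most $\varepsilon$ with probability $0.9$, for every known link and all admissible input and shot distributions. Then, with polynomial overhead, it learns $\nu$-margin halfspaces from $N_1$ examples whose labels are flipped independently with probability $1/3$. With probability at least $0.89$, the disagreement with the target halfspace is at most $64N_s\varepsilon\ln(200N_1)$.*

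The proof is in App. D. If efficient classifiers cannot beat the rate $N_1^{-1/2}$, as Ref. [17] indicates, equal allocation cannot give risk much below $1/(N_s\sqrt{N_1})$. Together with the $1/N_1$ term of Theorem 2, this suggests a floor of $(N_1N_s)^{-2/3}$ for every split of the shots, ignoring logarithms and factors in $k$ and $\nu$. Algorithm 1, run with $N_s=1$, has risk inversely proportional to the total number of shots. The floor is conditional evidence, and nothing else in this paper relies on it.

## IV. Classical surrogates of PQC models

Surrogates of parameterized quantum circuit (PQC) models commonly use Fourier features
$$
\phi(x)=\big(\sqrt{\mu_l}\cos\langle\omega_l,x\rangle,\ \sqrt{\mu_l}\sin\langle\omega_l,x\rangle\big)_{l\ge1},\qquad\sum_l\mu_l=1.
$$
With $D$ frequencies and $L=\Delta=\sigma=1$, Corollary 1 applies with $k=2D$ and $\theta=0$. The risk is $\widetilde{\mathcal O}(\epsilon_1+D/N_1)$. In comparison, Corollary 3 of Ref. [3] gives $\mathcal O(\sqrt{\epsilon_1}+MN_1^{-1/4}+D/\sqrt{N_1})$. Linear least squares gives similar fast rates when the link acts as the identity on the target. Theorem 1 provides them for every monotone Lipschitz link.

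Large spectra also admit fast rates when the weights decay. Suppose $\mu_l=\mathcal O(l^{-2\alpha})$ with $\alpha>1/2$, and fix $L,B,\Delta,\sigma$. Keeping $r$ frequencies leaves a tail $\theta=\mathcal O(r^{1-2\alpha})$. Lemma B.2 with $r=\lceil a^{-1/\alpha}\rceil$ gives $d(a)=\mathcal O(a^{-1/\alpha})$, and (3) yields the last row of Table I. An unknown link adds $(N_1N_s)^{-2/3}$, which does not change the rate when $\alpha\le1$.

## V. Discussion

For monotone links applied to kernel functions, the fat-shattering dimension determines the value of both inputs and shots. The resulting rate is reached by convex optimization, provided the learner may divide its shots unevenly. The schedule is non-adaptive, so all circuits can be submitted in one batch.

We have not optimized the constants or the five logarithms in (6), and we do not know how many logarithms an efficient learner needs. Optimality is for the worst input distribution and a uniform variance bound, so particular distributions may permit better rates. The lower bound concerns randomly drawn inputs and copies of states. It does not cover chosen inputs or coherent access to the state-preparation circuit.

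## Appendix A: Details on the learning algorithm

### 1. Working principle of Algorithm 1

Because the link is monotone, a confidence interval for $c(x)$ translates into linear constraints on the weights and thresholds. A hypothesis that meets these constraints at precision $a$ on $m$ inputs has error above a constant multiple of $a$ on roughly a $d(a)/m$ fraction of new inputs. Errors of size about $a$ then contribute roughly $a^2d(a)/m$ to the risk.

Precision $a$ costs about $\sigma^2/a^2$ shots per input. The two factors of $a^2$ cancel, so each level can receive the same number of shots. The weights $a_j$ in $F$ make the contributions of $\xi$ sum geometrically across levels.

### 2. Proof of Theorem 1

If $n<2$, then $N<20$ and (6) follows from $R_{\rm expl}\le4\Delta^2$. Assume $n\ge2$. Since $K\le5\ln(2/\delta)$, we have $n\ge N/20$. Also $\Delta^2/(4n)<\eta^2\le\Delta^2/n$.

Each run uses $\sum_jn_jqm_j\le nN_s$ shots, so the budget is respected. Each candidate lies in $\mathcal H$, because $\hat u$ is non-decreasing and $L$-Lipschitz, and $\bar u=u$ on $[-B,B]$.

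We first analyse one run, with output $\hat h$. Put $h^*(x)=u(\langle w^*,\phi(x)\rangle)$, so that $|h^*-c|\le L|\xi|$. Let $P$ denote probability under $p$. Let $P_j$ be the empirical measure of $x_1,\dots,x_{n_j}$, with $P_j=0$ if $n_j=0$. We use the following published covering bound.

**Lemma A.1 ([23]).** *Let $0<a\le\Delta$ and $d(a/4)\ge1$. The restriction of $\mathcal H$ to any $m$ points has a sup-norm $a$-cover of size at most $\exp\big(C\,d(a/4)\ln^2(4m\Delta/a)\big)$.*

The next lemma controls generalization at each level by offset symmetrization, as in Ref. [24].

**Lemma A.2.** *Define*
$$
G_j=\sup_{h\in\mathcal H}\Big\{P(|h-h^*|>9a_j)-2P_j(|h-h^*|>7a_j)\Big\}.
$$
*Then $0\le G_j\le1$ and $a_j^2\,\mathbb EG_j\le C\ln^4(n)\,\mathfrak r(n,N_s)$.*

*Proof.* Clearly $G_j\le1$, and the choice $h=h^*$ gives $G_j\ge0$. Write $d_j=d(a_j/4)$. If $d_j=0$, any two hypotheses differ by less than $a_j/2$ everywhere, so $G_j=0$. Assume $d_j\ge1$ and, for now, $n_j\ge1$.

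By Jensen's inequality, replacing $P$ by the empirical measure of an independent sample $x'_1,\dots,x'_{n_j}$ can only increase $\mathbb EG_j$. Condition on the unordered pairs $\{x_i,x_i'\}$, and take an $a_j$-cover $\mathcal C$ on these $2n_j$ points.

For $f\in\mathcal C$, let $\pi_f=\mathbf 1\{|f-h^*|>8a_j\}$. If $f$ approximates $h$, then on these points
$$
\mathbf 1\{|h-h^*|>9a_j\}\le\pi_f\le\mathbf 1\{|h-h^*|>7a_j\}.
$$
It follows that
$$
\mathbb EG_j\le\frac1{n_j}\,\mathbb E\max_{f\in\mathcal C}\sum_{i\le n_j}\big(\pi_f(x_i')-2\pi_f(x_i)\big).
$$

Under the conditioning, the summands for a fixed $f$ are independent. Each is identically $0$, identically $-1$, or uniform on $\{1,-2\}$. Since $(e^{1/3}+e^{-2/3})/2<1$, each summand $X$ satisfies $\mathbb Ee^{X/3}\le1$. The expected maximum is therefore at most $3\ln|\mathcal C|$. Lemma A.1 and $\Delta/a_j\le2\sqrt n$ give
$$
\mathbb EG_j\le\min\Big\{1,\ \frac{Cd_j\ln^2n}{\max\{n_j,1\}}\Big\}.
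$$
This bound holds trivially when $n_j=0$.

Using $\max\{\lfloor v\rfloor,1\}\ge v/2$ and $a_j^2m_j\le a_j^2+16\sigma^2$, we get
$$
\frac{a_j^2}{\max\{n_j,1\}}\le\frac{a_j^2}{n}+\frac{2Jq(a_j^2+16\sigma^2)}{nN_s}\le\frac{32Jq}{n}\Big(a_j^2+\frac{\sigma^2}{N_s}\Big).
$$
Finally, $Jq\le C\ln^2n$. Taking $a=a_j/4$ in (3) proves the claim. ∎

We now relate the objective to prediction errors. Let $t^*$ be the single element of $\mathcal T$ if the link is known, and let $t^*_y=g_u(y)$ otherwise. In both cases $t^*\in\mathcal T$ and $|\bar u(t_y^*)-y|\le\eta$. Put
$$
e_{ij}=L|\xi(x_i)|\,\mathbf 1\{L|\xi(x_i)|\ge a_j\}.
$$

**Lemma A.3.** *If $|\tilde y_{ij}-c(x_i)|\le a_j$, then*
$$
|\hat h(x_i)-c(x_i)|\le5a_j+\psi_{ij}(\hat w,\hat t)\qquad\text{and}\qquad\psi_{ij}(w^*,t^*)\le e_{ij}.
$$

*Proof.* Drop the indices and set $y_\pm=\tilde y\pm3a\in\Gamma$. The function $\hat u$ is non-decreasing and $L$-Lipschitz, and $|\hat u(\hat t_y)-y|\le\eta\le a$. At $z=\langle\hat w,\phi(x)\rangle$ this gives
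$$
\hat u(z)\le y_++a+L(z-\hat t_{y_+})_+\le c+5a+\psi(\hat w,\hat t).
$$
The lower bound is symmetric. Clipping cannot increase the distance to $c$, which proves the first inequality.

For the second, let $z^*=\langle w^*,\phi(x)\rangle\in[-B,B]$ and suppose $z^*>t^*_{y_+}$. Then
$$
u(z^*)\ge\bar u(t^*_{y_+})\ge y_+-a\ge c+a=u(z^*+\xi)+a .
$$
Hence $\xi<0$ and $L|\xi|\ge a$. By (4), $\bar u(z^*+\xi)\le c<\bar u(t^*_{y_+})$. Thus $z^*+\xi<t^*_{y_+}$, and so $L(z^*-t^*_{y_+})\le L|\xi|=e$.

If instead $z^*<t^*_{y_-}$, the symmetric argument gives $\xi>0$ and the same bound. The two cases are mutually exclusive, and outside them $\psi(w^*,t^*)=0$. ∎

**Risk of one run.** By Chebyshev's inequality, a group mean at level $j$ errs by more than $a_j/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-q/8}\le1/(40nJ)$. Clipping adds no error, and rounding adds at most $\eta/2$. With probability at least $39/40$, the hypothesis of Lemma A.3 therefore holds for all $i,j$.

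Define
$$
Z=\sum_{j:\,n_j\ge1}\frac{a_j}{n_j}\sum_{i\le n_j}e_{ij}.
$$
Since $\sum_ja_j\mathbf 1\{a_j\le v\}\le2v$ for $v\ge0$, we have $\mathbb EZ\le2L^2\epsilon_1$. On the event above, Lemma A.3 gives $F(\hat w,\hat t)\le Z+\eta^2$.

If $|\hat h(x_i)-h^*(x_i)|>7a_j$, then either $|\hat h(x_i)-c(x_i)|>6a_j$ or $L|\xi(x_i)|>a_j$. In both cases $\psi_{ij}(\hat w,\hat t)+e_{ij}\ge a_j$. Consequently,
$$
\sum_ja_j^2\,P_j(|\hat h-h^*|>7a_j)\le F(\hat w,\hat t)+Z\le2Z+\eta^2.\tag{A1}
$$

Every $v\in[0,2\Delta]$ satisfies
$$
v^2\le81\eta^2+324\sum_ja_j^2\,\mathbf 1\{v>9a_j\}.
$$
Indeed, if $v>9\eta$, the smallest $j$ with $v>9a_j$ has $v\le18a_j$. Apply this to $v=|\hat h-h^*|$, and use (A1) and the definition of $G_j$. With $W=4Z+\sum_ja_j^2G_j$, we obtain
$$
\|\hat h-h^*\|_{L_2(p)}^2\le81\eta^2+324\,(2\eta^2+W).
$$

The variable $W$ is non-negative, so $W\le40\,\mathbb EW$ with probability at least $39/40$. Moreover, $R_{\rm expl}(\hat h)\le2\|\hat h-h^*\|_{L_2(p)}^2+2L^2\epsilon_1$. Summing Lemma A.2 over the $J$ levels shows that, with probability at least $0.95$,
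$$
R_{\rm expl}(\hat h)\le\varepsilon_0:=C\Big[L^2\epsilon_1+\ln^5(n)\,\mathfrak r(n,N_s)+\frac{\Delta^2}{n}\Big].
$$

**Selection.** Step 5 is the confidence-boosting rule of Nemirovski and Yudin (see Ref. [25]). Call a candidate good if its risk is at most $\varepsilon_0$. By Hoeffding's inequality, more than half the candidates are good, except with probability $e^{-2K(0.45)^2}\le\delta/2$.

The squared difference of two candidates lies in $[0,4\Delta^2]$, and step 5 uses at least $N_1/2$ fresh inputs. Apply Bernstein's inequality and a union bound over pairs. With probability at least $1-\delta/2$, the empirical and true squared distances of every pair are each at most twice the other plus
$$
\beta=C\Delta^2\ln(4K^2/\delta)/N_1\le C\Delta^2/N .
$$

Any two good candidates then have empirical squared distance at most $8\varepsilon_0+\beta$. The selected ball has at most this squared radius, and it contains a good candidate because two majorities intersect. The output is within true squared distance $16\varepsilon_0+3\beta$ of that candidate, so its risk is at most $34\varepsilon_0+6\beta$. Together with $n\ge N/20$, this proves (6).

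**Running time.** Projecting $w$ onto the span of $\phi(x_1),\dots,\phi(x_n)$ preserves $F$ and feasibility. The Gram matrix provides orthonormal coordinates for this span. The program thus has at most $n+|\Gamma|=\mathcal O(n)$ variables, and its objective is convex and piecewise linear, with values in $[0,2L\Delta(B+B')]$.

For a known link, each threshold takes $\mathcal O(\log(LB'/\eta))$ bisection steps, and the feasible set is a ball. For an unknown link, it is the product of a ball with the polytope $\mathcal T$. This polytope lies in a cube of half-side $B'$ and contains the cube of half-side $\eta/(12L)$ centred at $(7y/(6L))_{y\in\Gamma}$.

In both cases the ellipsoid method reaches accuracy $\eta^2$ in $\operatorname{poly}(n,\log(2+LB/\Delta))$ operations. The remaining steps take polynomial time. This completes the proof of Theorem 1. ∎

## Appendix B: Shattered sets and proof of Corollary 1

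For convex function classes, shattering implies exact interpolation (see, e.g., Ref. [26]). Our classes need not be convex, but the same argument applies to the pair formed by the weights and the inverse link.

**Lemma B.1.** *Let $x_1,\dots,x_D$ be $a$-shattered with witnesses $\tau_i$, and let $|y_i-\tau_i|\le a/2$ for all $i$.*

1. *For every $\zeta\in[-a/(2L),a/(2L)]^D$, there are $w$ with $\|w\|\le B$ and $g$ satisfying (5) such that $\langle w,\phi(x_i)\rangle-g(y_i)=\zeta_i$ for all $i$. For $\mathcal H_u$ one can take $g=g_u$.*
2. *Some $h\in\mathcal H$ satisfies $h(x_i)=y_i$ for all $i$.*

*Proof.* Let $h_s$ have link $u_s$ and weights $w_s$, with $u_s=u$ if the link is known. Define $z^s\in\mathbb R^D$ by
$$
z^s_i=\langle w_s,\phi(x_i)\rangle-g_{u_s}(y_i).
$$
We have $s_i(h_s(x_i)-y_i)\ge a/2$, and $\bar u_s$ is non-decreasing and $L$-Lipschitz. Hence $s_iz_i^s\ge a/(2L)$.

Suppose $\zeta$ lay outside the convex hull of the $z^s$. Then some $v$ would satisfy $\langle v,z^s-\zeta\rangle<0$ for all $s$. Choosing $s$ with $s_iv_i\ge0$ for all $i$ contradicts this. So $\zeta$ is a convex combination of the $z^s$, and the same combination of the pairs $(w_s,g_{u_s})$ proves part 1.

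For part 2, take $\zeta=0$. If the link is known, then $u(\langle w,\phi(x_i)\rangle)=\bar u(g_u(y_i))=y_i$. Otherwise interpolate the points $(g(y_i),y_i)$ linearly and extend by constants. Shattering forces $|\tau_i|\le\Delta-a$, so by (5) this link belongs to $\mathcal U$. ∎

**Lemma B.2.** *Under the hypothesis of Corollary 1, for $0<a\le\Delta$,*
$$
d(a)\le2k'+\frac{4L^2B^2\theta}{a^2},
$$
*where $k'=k+1$ for $\mathcal H_u$ and $k'=k+3\Delta/a$ for $\mathcal H_{\rm all}$.*

*Proof.* Take $D$ shattered points and let $y_i$ be the multiple of $a$ nearest to $\tau_i$. The $y_i$ take at most $3\Delta/a$ distinct values. Let $\chi_i$ be the component of $\phi(x_i)$ orthogonal to the given subspace, and define $Xw=(\langle w,\chi_i\rangle)_{i\le D}$.

By Lemma B.1, for each sign vector $s$ we can write
$$
\frac a{2L}\,s=v+Xw,\qquad\|w\|\le B,
$$
where $v$ lies in a fixed subspace $E\subseteq\mathbb R^D$ of dimension at most $k'$. Here $k$ dimensions account for the components of the features inside the given subspace. The remaining dimensions account for the vector $(g(y_i))_i$.

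Let $\Pi$ be the orthogonal projection onto $E^\perp$. Then $\frac a{2L}s^\top\Pi s\le B\|X^*\Pi s\|$. Averaging over uniform $s$ gives
$$
\frac a{2L}(D-k')\le B\sqrt{\operatorname{tr}(\Pi XX^*)}\le B\sqrt{D\theta}.
$$
By the inequality of arithmetic and geometric means, $D-k'\le D/2+2L^2B^2\theta/a^2$, as required. ∎

To prove Corollary 1, insert Lemma B.2 into (3) and use $a\le\Delta$. The terms that grow as $a\to0$ are bounded by $\min\{a^2,A/a^2\}\le\sqrt A$ and $\min\{a^2,A/a\}\le A^{2/3}$. ∎

## Appendix C: Proof of Theorem 2

We combine Assouad's hypercube argument with the overlap bookkeeping of the quantum adversary method [27]. Fix $a$ with $D=d(a)\ge1$, a shattered set with witnesses $\tau_i$, and $0<b\le a/2$. Write $S=N_1N_s$.

By Lemma B.1, for each $s\in\{\pm1\}^D$ there is $c_s\in\mathcal H$ with $c_s(x_i)=\tau_i+s_ib$. To realize these values, put $\lambda=\sqrt{\sigma^2+b^2}$ and, on $\mathbb C^D\otimes\mathbb C^2$, define
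$$
O=\sum_i|i\rangle\langle i|\otimes\big(\tau_iI+\lambda|0\rangle\langle0|-\lambda|1\rangle\langle1|\big),
$$
$$
|\varphi_{i,\pm}\rangle=|i\rangle\otimes\left(\sqrt{\tfrac{1\pm b/\lambda}2}\,|0\rangle+\sqrt{\tfrac{1\mp b/\lambda}2}\,|1\rangle\right).
$$
The state at $x_i$ is $|\varphi_{i,s_i}\rangle$. Measuring $O$ has mean $\tau_i+s_ib$ and variance $\sigma^2$, and $\|O\|\le\Delta-a+\sigma+b\le\Delta+\sigma$. The overlap $\kappa=\langle\varphi_{i,+}|\varphi_{i,-}\rangle=\sigma/\lambda$ satisfies $1-\kappa\le b^2/\sigma^2$.

We draw $s$ uniformly and use two input distributions supported on the shattered set.

**Limited shots.** Let $p$ be uniform and set $b^2=\min\{a^2/4,\ D\sigma^2/(8S)\}$. Allow the learner to request copies at all $D$ points, which can only help it. After purification, it alternates isometries independent of $s$ with $S$ requests. Each request appends $|\varphi_{i,s_i}\rangle$, controlled on an index register with projectors $Q_i$.

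Let $|\Psi_s^t\rangle$ be the state just before request $t$, and let $s^i$ be $s$ with coordinate $i$ flipped. Only requests change the overlap between the states for $s$ and $s^i$. Request $t$ changes it by an amount of modulus
$$
(1-\kappa)\,|\langle\Psi^t_s|Q_i|\Psi^t_{s^i}\rangle|\le\frac{1-\kappa}2\big(\|Q_i\Psi^t_s\|^2+\|Q_i\Psi^t_{s^i}\|^2\big).
$$
Averaged over $s$ and $i$, the right side equals $(1-\kappa)/D$. The final overlaps therefore have moduli $\omega_{s,i}$ with
$$
\mathbb E_{s,i}[1-\omega_{s,i}]\le\frac{Sb^2}{D\sigma^2}\le\frac18 .
$$

The trace distance of each pair of final states is at most $\sqrt{2(1-\omega_{s,i})}$, whose average is at most $1/2$. By Helstrom's bound, the sign of $h(x_i)-\tau_i$ differs from $s_i$ with average probability at least $1/4$. Each such mistake costs squared error at least $b^2$. Hence
$$
R^*\ge\frac{b^2}4\ge\frac1{32}\min\Big\{a^2,\frac{D\sigma^2}S\Big\}.\tag{C1}
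$$

**Limited inputs.** Suppose $D\ge2$ and set $b=a/2$. Give mass $\mu=1/\max\{D,2N_1\}$ to each of $x_2,\dots,x_D$, and the remaining mass to $x_1$.

Each $x_i$ with $i\ge2$ is absent from the sample with probability at least $1/2$. On that event the output is independent of $s_i$, so its expected squared error at $x_i$ is at least $b^2$. Thus
$$
R^*\ge\frac{(D-1)\mu b^2}2\ge\frac1{32}\min\Big\{a^2,\frac{Da^2}{N_1}\Big\}.\tag{C2}
$$

Averaging (C1) and (C2) proves the first claim. At scales with $D=1$, the expression in (3) exceeds the minimum in (C1) by at most $\Delta^2/N_1$. Scales with $D=0$ contribute nothing. Taking the supremum over $a$ proves the second claim. ∎

## Appendix D: Proof of Proposition 1

We convert one noisy bit into $N_s$ Gaussian shots by rejection sampling, a standard step in average-case reductions. Let $f(x)=\operatorname{sign}\langle w^*,x\rangle$, with $\|w^*\|=1$, have margin $\nu$. Set
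$$
b^2=\frac1{64N_s\ln(200N_1)},
$$
and let $u(z)$ be $bz/\nu$ clipped to $[-b,b]$. Then $c=bf$ on the support of $p$.

Let $P_\pm$ be the law of $N_s$ independent $\mathcal N(\pm b,1)$ variables $y_l$, and let
$$
E=\Big\{\big|2b\textstyle\sum_ly_l\big|\le\ln2\Big\}.
$$
On $E$, the likelihood ratio of the two laws lies in $[1/2,2]$. The variable $2b\sum_ly_l$ has mean $\pm2b^2N_s$ and variance $4b^2N_s$. The Gaussian tail bound gives $P_+(E)=P_-(E)\ge1-1/(100N_1)$.

Given a noisy label $Y$, draw the shots from the probability measure
$$
\widetilde P_Y=\frac{(2P_Y-P_{-Y})\mathbf 1_E}{P_+(E)}.
$$
Rejection sampling from $P_Y$ does this in a constant expected number of trials. Given $x$, the shots have law
$$
\tfrac23\widetilde P_{f(x)}+\tfrac13\widetilde P_{-f(x)}=P_{f(x)}(\,\cdot\mid E).
$$
The simulated data set is therefore within total variation distance $0.01$ of a valid data set for the target $c$.

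With probability at least $0.89$, the learner returns $h$ with risk at most $\varepsilon$. Wherever $\operatorname{sign}h\ne f$, we have $(h-c)^2\ge b^2$. The disagreement is thus at most $\varepsilon/b^2=64N_s\varepsilon\ln(200N_1)$. ∎
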